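# Limit cycles are mean-square optimal for almost every stable cone-contracting switched affine system of order at least two

Claude

*Autonomous unpublished manuscript*

**Summary.** Limit-cycle controllers for switched affine systems stabilize a sequence of modes chosen in advance. This paper asks whether that restriction costs anything for the long-run mean-square tracking error. We consider plants of order at least two that are stable under arbitrary switching and whose matrices map a common cone into its interior. For Lebesgue-almost every such plant, we prove that a cycle is optimal among all switching signals, and that the optimal cycles are unchanged by small perturbations of the plant. The cone assumption can be dropped when the output is scalar and the cost also penalizes a leaky integral of the error, for almost every filter pole slower than the plant. In both cases, persistently exciting data with small enough noise determine the optimal cycles exactly.

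## 1 Introduction

A switched affine system is controlled only through the choice of its active mode, so it can rarely be held at an equilibrium. Much recent work therefore steers it to a limit cycle. Egidio, Daiha and Deaecto [2] treated known models, Serieye et al. [3] uncertain ones, and Xu and Lazar [4] predictive control. Seuret, Albea and Gordillo [1] used a form of the matrix S-lemma [5] to design the switching law from noisy data. In these works the cycle is either given or selected among cycles of bounded length. This leaves a basic question: *Is anything lost by restricting the steady state to a cycle, and do noisy data determine the best cycle of any length?*

Something can be lost. For a first-order plant, minimizing the mean-square error is a lattice-gas problem whose solution is aperiodic for some references [6]. Hunt and Ott [7] conjectured that optimal orbits are nevertheless periodic for typical parameters. Theorems of this kind are known in a topological sense [8, 9] and in a measure-theoretic sense [10, 11], when the cost is perturbed in an infinite-dimensional function space. Moreira [14] proved a related result for peak costs on surface horseshoes.

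A plant with a quadratic cost has only finitely many parameters, so these perturbations are not available. The results we know for explicit finite-dimensional families, such as [6, 12], identify the optimizers as codings of circle rotations. No such description is available here. The contributions of this paper are the following.

- A criterion that forces a set of switching sequences to have only periodic recurrent behaviour.
- A proof that cycles are mean-square optimal, and remain so under perturbation, for almost every stable plant of order $n\ge2$ with any number of modes. We require either a strictly invariant cone, as for positive matrices, or a scalar output with a slow leaky-integral term in the cost.
- For these plants, exact recovery of the optimal cycles from persistently exciting data with small noise $\lambda$. The design of [1] then comes within $O(\lambda)$ of the best cost achievable by any controller.

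Section 2 proves the criterion, and Section 3 the main theorem. Section 4 treats noisy data. Section 5 shows that exceptional plants exist.

**Notations.** The set of modes is $\mathbb K=\{1,\dots,K\}$, with $K\ge2$. A sequence $\omega\in\mathbb K^{\mathbb Z}$ is written $(a,b)$, with past $a=(\dots,a_2,a_1)$, $a_i=\omega_{-i}$, and future $b=(\omega_0,\omega_1,\dots)$. The shift is $S$. A *subshift* $X$ is a nonempty closed $S$-invariant set, and $P_X(N)$ is the number of its words of length $N$. The graph $G_N(X)$ has these words as vertices and the words of length $N+1$ as edges. A *cycle* $\nu$ is a periodic sequence, taken up to shift and identified with the uniform measure on its shifts. A *loop of order $N$* is a cycle given by a simple closed path of $G_N(X)$. We write $\mu(f)=\int f\,d\mu$, and $\rho(A)$ for the joint spectral radius of $A=(A_j)_{j\in\mathbb K}$. The positive constants $M,c$ may change from line to line.

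## 2 A periodicity criterion

### 2.1 New lemma on correlations

For two modes $i,j$, omitted from the notation, and integers $r,R,k\ge0$, set
$$
f_r=\mathbf 1[\omega_{-1}=j,\ \omega_{-r-2}=i],\qquad
\varphi_{R,k}=\sum_{r+r'=R}f_r\cdot(f_{r'}\circ S^k),\qquad
F_t=\sum_{r\ge0}t^rf_r .
$$
For every invariant measure $\mu$ and $|t|<1$,
$$
\mu(F_t\cdot F_t\circ S^k)=\sum_{R\ge0}t^R\mu(\varphi_{R,|k|}).\tag{1}
$$
Let $L_N=\lfloor N/\log^4N\rfloor$.

**Lemma 1.** Let $X$ be a subshift with the following properties.

- (a) $P_X(N)\le MN$ for all $N\ge1$ and some integer $M$.
- (b) For each ergodic measure on $X$ that is not a cycle, the measures of all words lie in a finitely generated subgroup of $\mathbb R$.
- (c) For large $N$, all loops of order $N$ give the same mean to $\varphi_{R,k}$, for all $i,j$ and all $R,k\le2L_N$.

Then there is $p$ such that, for large $N$, every closed path of $G_N(X)$ is a cycle that belongs to $X$ and has minimal period $p$.

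*Proof.* An invariant measure $\mu$ on $X$ defines a flow on $G_N(X)$, which is a convex combination of loops. The function $\varphi_{R,k}$ depends on at most $R+k+2$ consecutive letters. So for large $N$, (c) gives
$$
\mu(\varphi_{R,k})=\nu(\varphi_{R,k})\quad\text{for every loop $\nu$ of order $N$ and all }R,k\le2L_N.\tag{2}
$$
In particular, every $\mu(\varphi_{R,k})$ is rational.

Let $Y\subset X$ be a minimal subshift and $\mu$ an ergodic measure on $Y$. In the first three steps we assume that $Y$ is infinite and reach a contradiction. The rational elements of the group in (b) form a group $d_0^{-1}\mathbb Z$, with $d_0$ an integer.

*Step 1: spectrum.* Let $\varsigma_R$ be the measure on the unit circle with Fourier coefficients $\mu(\varphi_{R,|k|})$. It is a sum of $R+1$ cross-spectral measures, so its total variation is at most $R+1$. Its coefficients lie in $d_0^{-1}\mathbb Z$, and hence take finitely many values.

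By Helson's theorem [15], a Fourier–Stieltjes sequence with finitely many values differs from a periodic sequence in finitely many places. Thus $\varsigma_R$ consists of finitely many atoms at roots of unity and a bounded density.

Let $\mathcal H\subset L^2(\mu)$ be the closed span of the eigenfunctions whose eigenvalues are roots of unity and of the functions with absolutely continuous spectrum. By (1), the spectral measure of $F_t$ is $\sum_Rt^R\varsigma_R$, so $F_t\in\mathcal H$ for $t\in(-1,1)$. Differentiating in $t$ shows that every $f_r$ belongs to $\mathcal H$.

*Step 2: eigenvalues.* Let $\chi$ be an eigenvalue along which some $f_r$ has a nonzero component. Take $r$ minimal for the given $i,j$. Then $\varsigma_R(\{\chi\})=0$ for $R<2r$, and $m_0:=\varsigma_{2r}(\{\chi\})>0$.

Let $\nu$ be a loop of order $N$, of length $l\le MN$. Put $L=L_N$, $t=\log^{-9}N$ and
$$
\psi=\frac1L\sum_{s=0}^{L-1}\chi^{-s}F_t\circ S^s .
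$$
We claim that, uniformly in $\nu$ and in $0\le k\le L$,
$$
\|\psi\|_{L^2(\nu)}^2=m_0t^{2r}+O(t^{2r+1}),\qquad
\|\psi\circ S^k-\chi^k\psi\|_{L^2(\nu)}^2=O(t^{2r+1}).
$$
To see this, expand both norms by (1). The terms with $R>2r$ contribute $O(t^{2r+1})$. By (2), the other terms can be computed with $\mu$. Their coefficients are the integrals of $|Q|^2$ and $|Q|^2|z^k-\chi^k|^2$ against $\varsigma_R$, where $Q(z)=L^{-1}\sum_{s<L}(z/\chi)^s$. By Step 1 these integrals equal $\varsigma_R(\{\chi\})+O(1/L)$ and $O(1/L)$. Since $1/L=o(t^{2r+1})$, the claim follows.

On $\nu$ we have $\psi\circ S^l=\psi$. Splitting $l$ into $O(\log^4N)$ steps of size at most $L$ gives
$$
|1-\chi^l|=O(t^{1/2}\log^4N)\to0 .
$$
As $\chi$ is a root of unity, its order $d_\chi$ divides the length of every loop of large order.

The strongly connected graph $G_N(Y)$ therefore splits into $d_\chi$ cyclic classes, each of measure $1/d_\chi$. Hence $d_\chi$ divides $d_0$, and only finitely many $\chi$ occur. Let $d$ be the least common multiple of their orders. It divides the length of every loop of large order.

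*Step 3: repetitions.* Let $\mathcal I$ be the $\sigma$-algebra of $S^d$-invariant sets. It is finite, and $S$ permutes its atoms cyclically. By Steps 1 and 2, if $f$ depends on at most two coordinates, then
$$
(f-\mathbb E[f|\mathcal I])\circ S^k\to0\quad\text{weakly as }|k|\to\infty.\tag{3}
$$
Let $\omega,\omega'$ be conditionally independent copies given $\mathcal I$, and let $\eta=\Pr(\omega_0\ne\omega_0')$. Then $\eta>0$, since otherwise $\omega$ would be $d$-periodic. For a multiple $H$ of $d$, set
$$
D_H(\omega,\omega')=\frac1H\sum_{s=0}^{H-1}\mathbf 1[\omega_s\ne\omega'_s].
$$
On each atom of $\mathcal I$ its mean is $\eta$. By (3), the covariance of two of its terms tends to zero with their distance. Hence $\mathbb E(D_H-\eta)^2\to0$ as $H\to\infty$.

The function $(D_H-\eta)^2$ is a combination of products $f(\omega)f'(\omega')$ in which each factor depends on at most two coordinates. By (3), its expectation is the limit of the expectations obtained with $\omega'=S^k\omega$, as $k\to\infty$ in $d\mathbb Z$. Chebyshev's inequality gives
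$$
\lim_{H\to\infty}\ \limsup_{k\to\infty,\ d\mid k}\ \mu(\omega_s=\omega_{s+k}\text{ for }0\le s<H)=0.\tag{4}
$$

On the other hand, (a) gives infinitely many $N$ with $P_Y(N+1)-P_Y(N)\le M$. For these $N$, the cycle space of $G_N(Y)$ modulo 2 has dimension at most $M+1$, so the graph has at most $2^{M+1}$ loops.

Every path with $MN$ edges contains a loop. It thus contains a word of length $N$ repeated at a distance $k$ equal to the length of that loop. For $N\ge2H$, every block of $(M+1)N$ consecutive times therefore contains at least $N/2$ times at which the event in (4) occurs for some loop length $k$. For one loop length, this event has measure at least $2^{-M-1}/(2M+2)$, a bound independent of $H$.

The loop lengths are multiples of $d$. They tend to infinity with $N$, because $Y$ contains no cycle. This contradicts (4).

*Step 4: conclusion.* Hence $Y$ is a cycle, say of minimal period $p$. The mean of $\sum_{i,j}\varphi_{0,p}$ on a cycle equals one exactly when that cycle is $p$-periodic. By (2), all loops of large order are $p$-periodic, and therefore so are all closed paths. There are finitely many $p$-periodic sequences, so for large $N$ only those in $X$ remain. Each of them could have been chosen as $Y$, so they all have the same minimal period. $\square$

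### 2.2 Comparison with earlier arguments

The method of [8] perturbs the cost so as to favour a chosen periodic orbit. Lemma 1 chooses no orbit, and it uses only statistics of at most four letters. These are statistics that a quadratic cost on a second-order plant can detect. The lower bound on repetitions in Step 3 follows the idea of Katok's proof that interval exchanges are not mixing [16].

## 3 Optimal cycles for switched affine systems

### 3.1 System data

Consider the system
$$
x^+=A_\sigma x+B_\sigma,\qquad x\in\mathbb R^n,\quad\sigma\in\mathbb K,\tag{5}
$$
with an output matrix $C\in\mathbb R^{m\times n}$ of full row rank and a reference $y_d\in\mathbb R^m$. We study two settings.

**Setting A.** We have $\rho(A)<1$, and there is a closed, convex, pointed cone $\Lambda$ with nonempty interior such that $A_j(\Lambda\setminus\{0\})\subset\operatorname{int}\Lambda$ for all $j$. The stage cost is $\ell=\|Cx-y_d\|^2$.

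**Setting B.** We have $m=1$ and $\rho(A)<\alpha<1$. The stage cost is $\ell=(Cx-y_d)^2+\kappa e^2$, where $\kappa>0$ is fixed and $e^+=\alpha e+Cx-y_d$.

Both conditions are open in the parameters. Setting A includes all jointly stable matrices with positive entries. Setting B allows any plant that is stable under arbitrary switching, including resonant ones.

In Setting B, choose a norm $|\cdot|_*$ in which all the $A_j$ have norm less than $\alpha$. For small $\varepsilon$, the system with state $(x,e)$ satisfies the hypotheses of Setting A with the cone $\{|x|_*\le\varepsilon e\}$. Its matrices are structured, however, so "almost every" has a different meaning. In this section $x$ denotes the augmented state in Setting B, except in the proof of Lemma 3.

### 3.2 Cycles and optimal trajectories

The cost of a switching signal is
$$
J(\sigma)=\liminf_{T\to\infty}\frac1T\sum_{k<T}\ell(x_k).
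$$
It does not depend on $x_0$. Let $J^*$ be its infimum over all signals. A cycle $\nu$ is *optimal* if $J(\nu)=J^*$.

**Definition 1.** The plant has *locked optimal cycles* if the following hold.

1. Optimal cycles exist and all have the same minimal period $p$. In particular, they are finite in number.
2. Call $k$ a *defect* if $\sigma_{k-p}\dots\sigma_k$ is not a segment of an optimal cycle. There is $\delta>0$ such that, for each $x_0$ and uniformly in $\sigma$ and $T$,
$$
\sum_{k<T}\ell(x_k)\ge TJ^*+\delta\,\#\{\text{defects }k<T\}-O(1).\tag{6}
$$
3. All sufficiently close plants have the same optimal cycles.

By stability, each past $a$ determines a state
$$
x(a)=\sum_{i\ge1}A_{a_1}\cdots A_{a_{i-1}}B_{a_i}.
$$
For a future $b$, let $\Phi_k(b)=A_{b_{k-1}}\cdots A_{b_0}$. Define the costate
$$
q(x,b)=\sum_{k\ge0}\Phi_k(b)^\top C^\top(Cx_k-y_d),
$$
where $(x_k)$ is the trajectory from $x$ under $b$.

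**Lemma 2.** On a ball invariant under all modes, there is a Lipschitz function $V$ such that
$$
\Delta(x,j):=\ell(x)+V(A_jx+B_j)-V(x)-J^*
$$
satisfies $\min_j\Delta(x,j)=0$. The sequences along which $\Delta$ vanishes at all times form a subshift $X$. If $(a,b),(a',b')\in X$ and $\bar x=(x(a)+x(a'))/2$, then
$$
\langle x(a')-x(a),\ q(\bar x,b)-q(\bar x,b')\rangle\ge0.\tag{7}
$$

*Proof.* The modes are contractions in a common norm. On a large ball of that norm, the discounted value functions are therefore Lipschitz uniformly in the discount factor. Subtract their values at one point and let the factor tend to one. The Arzelà–Ascoli theorem gives $V$, with some constant in place of $J^*$. Summing $\Delta$ along trajectories identifies this constant as $J^*$. Limits of shifts of a trajectory with $\Delta=0$ show that $X$ is nonempty.

Apply the future $b$ from both $x(a)$ and $x(a')$, obtaining $(x_k)$ and $(x'_k)$. We have $\Delta=0$ along the first trajectory and $\Delta\ge0$ along the second, and $x_k-x_k'\to0$. Since $\ell$ is quadratic,
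$$
V(x(a'))-V(x(a))\le\sum_k\big(\ell(x_k')-\ell(x_k)\big)=2\langle x(a')-x(a),q(\bar x,b)\rangle .
$$
Adding the symmetric inequality gives (7). $\square$

The optimal cycles are exactly the cycles in $X$.

### 3.3 Dependence on the parameters

Let $\theta=(A,B,C,y_d)$, together with $\alpha$ in Setting B. Let $\Theta$ be a compact ball of admissible parameters, small enough that one cone and one contraction norm serve throughout. Below, $\gamma<1$ denotes a common exponential rate on $\Theta$.

For a word $w$, let $A_w$ be its transition matrix. Birkhoff's contraction theorem [17], applied to $\Lambda$ and to its dual $\Lambda^*$, gives unit vectors $u(a)$ and $v(b)$ such that
$$
A_w/\|A_w\|=u(a)v(b)^\top+O(\gamma^{|w|})\tag{8}
$$
whenever $a$ ends with $w$ and $b$ begins with $w$. These vectors depend only on the state matrices, and they stay in compact subsets of $\operatorname{int}\Lambda$ and $\operatorname{int}\Lambda^*$. Define
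$$
\begin{aligned}
g^-(a',a,b)&=\langle v(b),x(a')-x(a)\rangle&&\text{for }a_1\ne a_1',\\
g^+(a,b,b')&=\langle u(a),q(x(a),b)-q(x(a),b')\rangle&&\text{for }b_0\ne b_0'.
\end{aligned}
$$
Both change by $O(\gamma^N)$ when the $N$ letters nearest the origin are kept fixed in each argument.

**Lemma 3.** Let $n\ge2$. There are $M,c>0$ such that the following hold for all $\varepsilon\in(0,1)$.

1. For all arguments of $g^\pm$, $\operatorname{vol}\{\theta\in\Theta:|g^\pm|\le\varepsilon\}\le M\varepsilon^c$.
2. If cycles $\nu,\nu'$ of periods $p,p'$ satisfy $\nu(\varphi_{R,k})\ne\nu'(\varphi_{R,k})$, then
$$
\operatorname{vol}\{\theta\in\Theta:|J(\nu)-J(\nu')|\le\varepsilon\}\le M\varepsilon^{c/(1+R+k+\log pp')}.
$$

*Proof.* We use the Cartan–Remez inequality in the following form. Let $\Omega\subset\mathbb C^D$ be open and connected, and let $E\subset\Omega$ and $\Theta\subset\Omega\cap\mathbb R^D$ be compact. If $F$ is holomorphic on $\Omega$, $|F|\le1$, and $\max_E|F|\ge e^{-\tau}$ with $\tau\ge1$, then
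$$
\operatorname{vol}\{\theta\in\Theta:|F|\le\varepsilon\}\le M\varepsilon^{c/\tau},\tag{9}
$$
where $M,c$ depend only on $\Omega,E,\Theta$. This follows from the local estimate of [18], since the two-constants theorem along a chain of balls gives $\max|F|\ge e^{-M\tau}$ on each real ball of a fixed finite cover of $\Theta$.

The complex domain $\{\rho(A)<1\}$ is open and star-shaped, and products decay uniformly on its compact subsets. The functions below are therefore bounded on a suitable $\Omega$, uniformly in the sequences involved.

*Part 1, Setting A.* Let $j=a_1'$. Then $x(a')-x(a)=DB_j+{}$terms independent of $B_j$, where $D$ is holomorphic in $A$ and equals $I$ at $A=0$. By (9), $|\det D|\ge\varepsilon^{1/2}$ outside a set of volume $M\varepsilon^c$. Where this holds, $g^-$ is affine in $B_j$ with gradient of norm at least $c\varepsilon^{1/2}$. Fubini's theorem gives the bound.

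The function $g^+$ is affine in $y_d$ with gradient $-CD'u(a)$, where $D'=\sum_k(\Phi_k(b)-\Phi_k(b'))$. If $A_{b_0}=I/2$ and the other matrices vanish, then $\det D'\ge2^{-n}$. So $|\det D'|\ge\varepsilon^{1/3}$ outside a set of volume $M\varepsilon^c$. For each remaining $A$, we have $\|CD'u\|\ge\varepsilon^{2/3}$ outside a set of matrices $C$ of volume $M\varepsilon^{1/3}$. Integrating in $y_d$ gives the bound.

*Part 1, Setting B.* Here $u=(0,1)$, and $v(b)^\top$ is proportional to $(C\Pi(b),\alpha)$, where $\Pi(b)=\sum_k\alpha^{-k}\Phi_k(b)$. Let $\tilde x_k$ be the difference between the plant states along the two sequences being compared. Up to factors bounded away from zero, $g^-$ and $g^+$ are respectively
$$
C\Big(\Pi(b)\tilde x_0+\sum_{k\ge1}\alpha^k\tilde x_{-k}\Big)
\qquad\text{and}\qquad
C\sum_{k\ge1}\alpha^{k-1}\tilde x_k .
$$
Take $j=a_1'$ in the first case and $j=b_0$ in the second. The coefficient of $B_j$ is $CD$, where $D$ is holomorphic in $(A/\alpha,\alpha)$ and equals $I$ at the origin. Since $C\ne0$, the argument given above for $g^-$ applies.

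*Part 2.* Extend $J$ holomorphically, writing squared norms as sums of squares. For complex $|s|,|t|\le1/2$, consider the stable test plant
$$
x_1^+=tx_1+\mathbf 1[\sigma=i],\qquad x_2^+=sx_2+\mathbf 1[\sigma=j]\,x_1 .
$$
Its other coordinates are zero, its only nonzero output is $x_2$, and $y_d=0$. Then $x_2=\sum_{k\ge0}s^kF_t\circ S^{-k}$, and (1) gives
$$
(1-s^2)J(\nu)=\sum_{k\in\mathbb Z}\sum_{R\ge0}s^{|k|}t^R\,\nu(\varphi_{R,|k|}).
$$
In Setting B take $\alpha=0$, which multiplies this expression by $1+\kappa$.

The two means of $\varphi_{R,k}$ differ by at least $1/(pp')$. By Cauchy's estimate, $|J(\nu)-J(\nu')|\ge c\,2^{-R-k}/(pp')$ at some test plant. Apply (9), with $E$ the set of test plants. $\square$

### 3.4 Main result

**Theorem 1.** Let $n\ge2$. Fix $C$ of full row rank and $y_d$, and in Setting B fix $\kappa>0$. The plant has locked optimal cycles for Lebesgue-almost every $(A,B)$ in Setting A, and for Lebesgue-almost every $(A,B,\alpha)$ in Setting B.

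*Proof.* Affine changes of state coordinates preserve both the hypotheses and the conclusion. They act transitively on the pairs $(C,y_d)$, and by diffeomorphisms on $(A,B)$. By Fubini's theorem, it suffices to prove the conclusion for almost every $\theta$ in a ball $\Theta$ as above. We verify the hypotheses of Lemma 1 for the subshift $X$ of Lemma 2.

*Step 1: a null set of parameters.* Let $\mathcal W$ be the countable family of sequences $(W_N)$, with $W_N\subset\mathbb K^N$, of the following two types:

- $W_N$ is the set of words of length $N$ of a subshift of finite type;
- $W_N=\{w:Q(w)\ge e^{-h'N}\}$, where $h'$ is rational and $Q$ is a Markov law of finite memory with positive rational probabilities.

The second type is borrowed from universal coding [19]. If $\mu$ is ergodic with entropy $h$ and $\varepsilon>0$, some member of $\mathcal W$ satisfies
$$
|W_N|\le e^{(h+\varepsilon)N},\qquad\mu(W_N)\to1.\tag{10}
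$$
Indeed, take $Q$ close to a Markov approximation of $\mu$ of high order, and apply the ergodic theorem.

Call a triple of words of length $N$ *degenerate* at $\theta$ if $g^-$ or $g^+$ vanishes on some extension of it. By Lemma 3, a given triple is degenerate on a set of volume at most $Me^{-2c_0N}$, for some $c_0>0$. By Markov's inequality and the Borel–Cantelli lemma, almost every $\theta$ has the following property:

(G) For each $(W_N)\in\mathcal W$ and all large $N$, at most $e^{-c_0N}|W_N|^3$ triples in $W_N^3$ are degenerate.

Fix such a $\theta$.

*Step 2: $X$ has zero entropy.* Suppose that an ergodic measure $\mu$ on $X$ has entropy $h>0$. Draw $(a,b)$ from $\mu$, and let $a'$ be a conditionally independent copy of $a$ given $b$. Since $h>0$, we have $\Pr(a_1\ne a_1')>0$.

Take $(W_N)$ as in (10), with $\varepsilon<c_0/6$, and truncate $a,a',b$ to $N$ letters. With probability tending to one, all three truncations lie in $W_N$. By the Shannon–McMillan–Breiman theorem and its conditional form, also with probability tending to one, the measure of the truncated $b$ and the conditional measures of the two truncated pasts given $b$ are each at most $e^{-(h-\varepsilon)N}$. On this event, each triple carries probability at most $e^{-3(h-\varepsilon)N}$. So (G) gives
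$$
\Pr(a_1\ne a'_1,\ g^-=0)\le o(1)+e^{(6\varepsilon-c_0)N}\to0 .
$$

Exchanging $a$ and $a'$ reverses the sign of $g^-$. Hence, for some $\eta>0$, the set
$$
U^-=\{(a,b)\in X:\ g^-(a',a,b)\ge\eta\text{ for some }(a',b)\in X\}
$$
has positive measure. Resampling the future instead of the past gives the same conclusion for
$$
U^+=\{(a,b)\in X:\ g^+(a,b,b')\ge\eta\text{ for some }(a,b')\in X\}.
$$
By ergodicity, there are arbitrarily long words $w$ with $(a,wb)\in U^-$ and $(aw,b)\in U^+$ for some $a,b$. Let $a'$ and $b'$ be the corresponding alternatives. Apply (7) to $(aw,b')$ and $(a'w,b)$, divide by $\|A_w\|$, and use (8). This gives $-\eta^2+o(1)\ge0$, a contradiction.

By the variational principle, $X$ has zero topological entropy. It therefore lies in a subshift of finite type with entropy less than $c_0/3$. For that subshift, the bound in (G) is eventually less than one. Consequently,
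$$
g^-\text{ and }g^+\text{ never vanish on pasts and futures of }X.\tag{11}
$$

*Step 3: $X$ is ordered.* Let $X^-$ be the set of pasts of $X$, and let $[w]$ be the set of those ending with $w$. We claim that there is $r$ such that distinct pasts in $X^-$ with the same last $r$ letters satisfy $x(a')-x(a)\in\pm\operatorname{int}\Lambda$.

Otherwise, there are counterexamples with arbitrarily long common suffixes. Place the origin just after their last difference and pass to a limit $(a,b),(a',b)\in X$. By (11), $g^-(a',a,b)\ne0$. Then (8) puts the state differences of the late counterexamples in $\pm\operatorname{int}\Lambda$, a contradiction.

For $|w|=r$, the cone thus orders $[w]$ totally. A functional in $\operatorname{int}\Lambda^*$ identifies $[w]$ with a compact subset of $\mathbb R$. Appending a letter preserves the order. An *interval* will mean a set $\{a\in[w]:a'\le a\le a''\}$ with $a',a''\in[w]$.

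Let $X_j^-=\{a\in X^-:aj\in X^-\}$. For $j\ne j'$, no infinite strictly monotone sequence $(a^k)$ alternates between $X_j^-$ and $X_{j'}^-$. Suppose that one did, and let $a$ be its limit. Choose futures in $X$ beginning alternately with $j$ and $j'$. After passing to an alternating subsequence, the two classes of futures converge to $b$ and $b'$.

For every fixed suffix $w$ of $a$ and all large $k$, the vector $x(a^{k+1})-x(a^k)$ lies in $\pm A_w\Lambda$, with a sign independent of $k$. By (8), its direction tends to $\pm u(a)$. Applying (7) to consecutive terms gives both $g^+(a,b,b')\ge0$ and $g^+(a,b,b')\le0$. This contradicts (11).

It follows that $X_j^-\cap X_{j'}^-$ is finite for $j\ne j'$, and that each closed set $X_j^-$ is a finite union of intervals. Each $[w]$ with $|w|=r+1$ is open and closed, so it too is a finite union of intervals. Let $Z$ be the finite set containing the endpoints of all these intervals and all pasts with more than one continuation.

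*Step 4: hypotheses (a) and (b).* Let $Z_N$ be the set of pasts in $X^-$ obtained from $Z$ by appending at most $N$ letters. An element of $Z_N\setminus Z$ is determined by the last point of $Z$ it passed through, the letter used there, and the time elapsed since. Thus $|Z_N|\le|Z|(1+KN)$.

If $|w|=r$ and $[a,a']\subset[w]\cap X_j^-$, appending $j$ maps $[a,a']$ onto $[aj,a'j]\cap[wj]$. By induction, every $[w]$ with $|w|=r+N$ is a finite union of intervals with endpoints in $Z_N$. These sets are disjoint, so $P_X(r+N)\le|Z_N|$. This proves (a).

Let $\mu$ be ergodic and not a cycle. By recurrence, it gives zero mass to each past. For $a\in[w]$ with $|w|=r$, set $\pi(a)=\mu\{a'\in[w]:a'\le a\}$. Let $\Gamma$ be the group generated by $\pi(Z)$.

For $a\in X_j^-$, appending $j$ maps
$$
\{a'\in[w]\cap X_j^-:a'\le a\}\quad\text{onto}\quad\{a'\in[wj]:a'\le aj\}.
$$
These sets have equal measure, since almost every past has a unique continuation. The first is a union of intervals with endpoints in $Z$ and one interval from a point of $Z$ to $a$. Its measure is therefore $\pi(a)$ modulo $\Gamma$. Likewise, the measure of the second is $\pi(aj)$ modulo $\Gamma$. Hence $\pi(Z_N)\subset\Gamma$ for all $N$, and every word has measure in $\Gamma$. This proves (b).

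*Step 5: hypothesis (c).* For fixed $M$, only $\exp(O(\log^2N))$ words of length at most $N$ have at most $Mk$ distinct factors of each length $k$. We recall the Lempel–Ziv argument [20].

Cut the word greedily into shortest phrases that have no earlier occurrence. Consider a phrase of length in $[l,2l)$, away from the ends of the word. It lies in the $l$ factors of length $3l$ that start at most $l-1$ places before it. These factors are all first occurrences, and different such phrases give different factors. There are thus at most $3M+O(1)$ such phrases, and $O(\log N)$ phrases in all. Each is specified by an earlier position, a length and a last letter, which gives the count.

For an integer $M$, let $\mathcal C_{M,N}$ be the set of cycles whose period is a concatenation of at most $M$ such words. It does not depend on $\theta$, and it has $\exp(O(\log^2N))$ elements.

Suppose that two of its elements give different means to some $\varphi_{R,k}$ with $R,k\le2L_N$. By Lemma 3, their costs are within $M\gamma^N$ of each other on a set of volume $O(\exp(-c\log^4N))$. Summed over pairs and over $N$, these volumes converge. We discard the null set of $\theta$ for which such a coincidence occurs for some $M$ and infinitely many $N$.

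By (a), all loops of order $N$ belong to $\mathcal C_{M,N}$ for some $M$ independent of $N$. Along a loop, every word of length $N+1$ occurs in $X$, so $0\le\Delta\le M\gamma^N$ after increasing $M$. The costs of all loops are thus within $M\gamma^N$ of each other. This proves (c).

*Step 6: locking.* Lemma 1 now gives item 1 of Definition 1. Fix a large $N\ge p$.

A path of $G_N(X)$ uses an edge that lies on no closed path at most once. So a stretch of signal whose words of length $N+1$ all occur in $X$ contains a bounded number of defects. By compactness, there are $N'$ and $\delta'>0$ such that each word of length $N+1$ absent from $X$ forces $\sum\Delta\ge\delta'$ within distance $N'$. Summing $\Delta$ along the trajectory proves (6). The initial condition affects the total cost by $O(1)$.

Each $J(\nu)$ is analytic on the connected set of stable parameters. We discard the countably many null sets on which two non-identical such functions coincide. All cycles optimal at $\theta$ then have a common cost $J'$ at any nearby $\theta'$.

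Regard the stage cost as a function of the past. Its change from $\theta$ to $\theta'$ is bounded by $\varepsilon$, and varies by at most $\varepsilon\gamma^{k/2}$ when the last $k$ letters are fixed, where $\varepsilon\to0$ as $\theta'\to\theta$. Between two defects, the signal follows one optimal cycle. Over such a stretch of length $l$, the total cost therefore changes by $l(J'-J^*)+O(\varepsilon)$.

For small $\varepsilon$, inequality (6) thus holds at $\theta'$ with the same defects, and with $J'$ and $\delta/2$ in place of $J^*$ and $\delta$. This proves item 3. $\square$

**Remark 1.** Deriving order from an exchange inequality such as (7) is the classical idea of Aubry–Mather theory. Bochi and Rams [13] used it to obtain zero entropy for $2\times2$ matrix products under a non-overlapping condition. Transversality and low complexity also enter the work of Gao, Shen and Zhang [10] on circle maps. Here overlaps are allowed, and Steps 1 and 2 show that they almost never affect optimal trajectories.

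**Remark 2.** The proof gives Definition 1 on a neighbourhood of each good parameter. The exceptional plants therefore lie in a relatively closed, nowhere dense null set.

## 4 Data-driven selection of the cycle

### 4.1 Measurement noise and consistent models

Add to (5) a disturbance $w$ with $\|w\|\le\lambda$. As in [1], mode $j$ is observed $p_j$ times:
$$
X_j^+=[A_j\ \ B_j]\,\Xi_j+\Omega_j,\qquad
\Xi_j=\begin{bmatrix}X_j\\ \mathbf 1^\top\end{bmatrix},\qquad
\Omega_j\Omega_j^\top\preceq p_j\lambda^2I .
$$
A model is *consistent* if it explains the data with this noise bound.

For a cycle $\nu$ and $\tau\in(0,1)$, the design of [1] seeks $W_i\succ0$, $\zeta_i$ and $0<\delta_i<\tau/\lambda^2$. After a Schur complement, its requirement is that every consistent model satisfy
$$
W_{i+1}\succ\frac{A_{\nu(i)}W_iA_{\nu(i)}^\top}{1-\tau}+\frac{\xi_i\xi_i^\top}{\tau-\delta_i\lambda^2}+\frac{I}{\delta_i},
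\qquad\xi_i=A_{\nu(i)}\zeta_i+B_{\nu(i)}-\zeta_{i+1}.\tag{12}
$$
Indices are taken modulo the period. The matrix S-lemma turns (12) into an LMI in the data [1, 5]. The control law applies mode $\nu(i)$, where $i$ minimizes $V_i(x)=(x-\zeta_i)^\top W_i^{-1}(x-\zeta_i)$.

### 4.2 Optimality of the design

**Theorem 2.** Under the assumptions of Theorem 1, almost every plant has the following property. For every $s>0$ there is $\lambda_0>0$ such that, if $0<\lambda\le\lambda_0$ and $\Xi_j\Xi_j^\top\succeq s^2p_jI$ for all $j$, then:

1. Every consistent model has exactly the optimal cycles of the true undisturbed plant.
2. For each optimal cycle, (12) has a solution with $\|W_i\|=O(\lambda^2)$. Any such solution gives a control law with long-run mean cost at most $J^*+O(\lambda)$, for all initial states and admissible disturbances.
3. No switching signal achieves a long-run mean cost below $J^*-O(\lambda)$.

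*Proof.* A consistent model differs from the true one by at most $2\lambda/s$ in each mode. Theorem 1 gives item 1.

Under any given signal, stability keeps the disturbed state within $O(\lambda)$ of the undisturbed one. This gives item 3.

Let $\rho_i$ be the points of the limit cycle of $\nu$. They are distinct for almost every plant. Indeed, their differences are analytic, and they are nonzero when $A_j=\varepsilon I$ with $\varepsilon$ small and the $B_j$ are distinct.

The monodromy matrix is Schur. So for small $\tau$ there are $P_i\succ0$ with
$$
P_{i+1}\succ A_{\nu(i)}P_iA_{\nu(i)}^\top/(1-\tau).
$$
Take $\zeta_i=\rho_i$, $\delta_i=\tau/(2\lambda^2)$ and $W_i=M\lambda^2P_i$. For consistent models, $\xi_i=O(\lambda)$. Hence (12) holds for large $M$ and small $\lambda$.

For any solution, (12) and the Cauchy–Schwarz inequality give $V_{i+1}(x^+)\le(1-\tau)V_i(x)+\tau$ under mode $\nu(i)$. It follows that $V_i(\rho_i)\le1$, and that $\min_iV_i(x)$ eventually stays below $2$ in closed loop. If $\|W_i\|=O(\lambda^2)$, the sets $\{V_i<2\}$ are disjoint for small $\lambda$. The law then eventually plays $\nu$, and its cost is $J^*+O(\lambda)$. $\square$

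## 5 An exceptional family

The words "almost every" cannot be removed from Theorem 1. Take $K=2$ and $A_1=A_2$ with positive entries and Perron root $\gamma<1$. Let $C$ be a left Perron vector, with $CB_1=0$ and $CB_2=1$. The plant belongs to Setting A, and its output obeys $y^+=\gamma y+s$ with $s\in\{0,1\}$.

For a stationary signal, put $\beta=\mathbb Es_0$ and $c_k=\mathbb Es_0s_k$. The mean cost is
$$
\frac{\beta+2\sum_{k\ge1}\gamma^kc_k}{1-\gamma^2}-\frac{2y_d\,\beta}{1-\gamma}+y_d^2 .
$$
This is the energy of a lattice gas with a strictly convex repulsive interaction, in which $y_d$ sets the chemical potential. The optimal density $\beta$ is known to be unique and to pass continuously from $0$ to $1$ along a devil's staircase [6]. Whenever it is irrational, no cycle is optimal.

## 6 Conclusion

For almost every stable switched affine plant of order at least two with a strictly invariant cone, restricting the steady state to cycles loses nothing in mean-square performance. The same holds without a cone for a scalar output whose cost includes a leaky integral, for almost every pole slower than the plant. The optimal cycles are locally constant in the plant, so sufficiently accurate data identify them exactly.

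Several cases are not covered: the unfiltered cost without a cone, first-order plants, structured families such as those with a common state matrix, and plants that are not stable under arbitrary switching, including the example of [1]. The proof also gives no explicit bound on the optimal period or on the noise threshold $\lambda_0$.
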